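# Generating Robust Counterfactual Witnesses Without Enumerating Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-robust counterfactual witness ($k$-RCW) is a subgraph that explains a prediction of a graph neural network, factually and counterfactually, under every disturbance of up to $k$ other node pairs. The generation bound of Qiu, Wang, Khan and Wu pays for each verified disturbance, and there can be $|V|^{\Theta(k)}$ of them. We remove this enumeration for a class of networks that includes GCNs and APPNPs. On any undirected graph $G$ of maximum degree $d_m$, if some witness has at most $s$ edges and margin $\varepsilon$, we find a $k$-RCW that is no larger in time $d_m^{\,s}((k+s)/\varepsilon)^{O(k+s)}|G|$ per test node. Under the Exponential Time Hypothesis, the exponent $O(k)$ is optimal even for $s=1$. We also strengthen the known co-NP-hardness of generation to $\Sigma_2^p$-completeness. This holds for a fixed APPNP, one test node, no size bound, and every local budget.

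## I. Introduction

Graph neural networks (GNNs) are widely used to classify nodes, and their users want to know which edges are responsible for a prediction. Qiu, Wang, Khan and Wu [1] ask for a subgraph that reproduces the prediction on its own, changes it when removed, and keeps both properties when any $k$ other node pairs are flipped. They call it a $k$-RCW.

Their main theorem [1, Theorem 3] generates a $k$-RCW at the cost of $O(N+|G|)$ inferences, where $N$ counts the verified disturbances. It does not bound the size of the output, which may be $G$ itself.

**Example 1.** The Reddit graph used in [1] has 232,965 nodes, and hence more than $10^{30}$ disturbances for $k=3$. One cannot simply discard those far from the test node, since one insertion makes any node its neighbor. ∎

*Can small witnesses be found without paying for every disturbance? And how hard is generation exactly?*

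**Contributions.** We answer both questions for a fixed GNN on undirected graphs. Let $\lambda=(k+s)/\varepsilon$.

(1) The margin of a witness with at most $s$ edges at each node can be computed within $\varepsilon$ in time $\lambda^{O(k)}|G|$ per test node, with no assumption on the degrees of $G$ (Theorem 1).

(2) Exact verification is co-NP-complete, and the existence of a nontrivial $k$-RCW is $\Sigma_2^p$-complete (Theorem 2). This sharpens [1, Theorems 1 and 2].

(3) Our main result replaces $N$ by a quantity that depends only on $k,s,\varepsilon$ and $d_m$ (Theorem 4). Every output is a true $k$-RCW, and it is no larger than any witness of margin $\varepsilon$. Minimum explanations were left as future work in [1].

(4) The exponent $O(k)$ in this bound is optimal under the Exponential Time Hypothesis, ETH (Theorem 3).

**Related Work.**

*Explanation for GNNs.* Sandrock, Gärtner and Malhotra [2] prove that the minimum sufficient reason problem is $\Sigma_2^p$-complete for a fixed GNN that evaluates logical formulas. They also give fixed-parameter algorithms for bounded aggregation and bounded treewidth. Their queries allow no edge insertions. Our hardness holds for a linear model without a size bound, and our algorithms need no treewidth bound.

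*Robustness of GNNs.* Bojchevski and Günnemann [3] certify PageRank-based models exactly under local budgets on directed edges, and use a relaxation for a global budget. Lu, Tan and Benedikt [4] give an exact exponential-time search and show NP-completeness of finding attacks on a fixed GNN.

Building on [3], Lemma 5 of [1] states that generation is polynomial for APPNPs with a local budget. By Theorem 2, on undirected graphs such a procedure must sometimes miss all nontrivial witnesses, unless P = NP. Indeed, [1] remarks that its verifier can reject valid ones.

*Techniques.* We use the reverse push method of Andersen et al. [5], Monien's representative families [6], and the regularization of Mathieson and Szeider [7]. Encoding a regular graph in small PageRank interactions goes back to Olsen's W[1]-hardness proof for link building [8]. Nonlinear propagation under edge updates is studied in [9]. Our generator keeps the expand–verify outline of [1], with a different expansion rule.

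## II. Preliminaries

### A. Graphs and Graph Neural Networks

Graphs are simple and undirected, and $|G|=|V|+|E|$. Node $u$ has features $X_u$ from a fixed bounded set. In a graph $H$ on $V$, let $N[u]$ be the closed neighborhood, let $d_u=|N[u]|$, and let $(Pz)_u$ be the mean of $z$ over $N[u]$.

**Averaging GNNs.** Fix a norm on $\mathbb R^p$ with unit ball $\mathbb B$, and fix $\alpha\in(0,1)$. An *averaging GNN* is a map $\varphi(x,d,\cdot):\mathbb B\to\mathbb B$ such that
$$\|\varphi(x,d,y)-\varphi(x,d,y')\|\le\alpha\|y-y'\|,\qquad \|\varphi(x,d,y)-\varphi(x,d+1,y)\|\le 1/d .$$
Its *state* $z^H$ is the unique fixed point of the contraction $T_H(z)_u=\varphi(X_u,d_u,(Pz)_u)$. The logits of $v$ are a fixed linear function of $z^H_v$. The label $M(v,H)$ is the class with the largest logit, with any fixed rule for ties.

Both models treated in [1] are of this form.

- *APPNP.* Take $\varphi=(1-\alpha)x\Theta+\alpha y$, with the norm scaled so that $\|x\Theta\|\le1$.
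- *GCN with $L$ ReLU layers.* Divide each layer's embedding of $u$ by $\sqrt{d_u}$, which changes no label, and stack the layers. Then
$$\varphi=\big(x/\sqrt d,\ \mathrm{ReLU}(y^0\Theta^1),\dots,\mathrm{ReLU}(y^{L-1}\Theta^L)\big).$$
 If $C$ bounds the feature norms and the operator norms of the $\Theta^i$, then the norm $\max_i C^{-1}(2C)^{-i}\|y^i\|_2$ gives $\alpha=1/2$.

Constants in $O(\cdot)$, including those in exponents, depend only on the GNN. In upper bounds, arithmetic operations and evaluations of $\varphi$ have unit cost.

Let $R=(I-\alpha P)^{-1}=\sum_i\alpha^iP^i$. This matrix is nonnegative and its rows sum to $1/(1-\alpha)$. It satisfies $\alpha PR\le R$ and $d_uR(u,w)=d_wR(w,u)$.

**Lemma 1.** *Let $H'=H\oplus D$ be obtained by flipping a set $D$ of pairs, of which $j_w$ contain $w$. With $P,R,d$ taken in $H$:*

*(a) If $e\le\alpha Pe+f$, then $e\le Rf$.*

*(b) $\|T_H(z)_u-T_{H'}(z)_u\|\le4j_u/d_u$ for all $z\in\mathbb B^V$.*

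*(c) $\|z^H_u-z^{H'}_u\|\le4\sum_wR(u,w)j_w/d_w=O(|D|/d_u)$.*

**Proof.** For (a), multiply $(I-\alpha P)e\le f$ by $R$.

Part (b) is trivial if $d_u\le2j_u$. Otherwise the mean moves by at most $2j_u/d_u$, and changing the degree argument costs at most $j_u/(d_u-j_u)\le2j_u/d_u$.

For (c), apply (a) and (b) to $e_u=\|z^H_u-z^{H'}_u\|$, and use $R(u,w)/d_w=R(w,u)/d_u$. ∎

### B. Explanation Structures

We follow [1]. We are given test nodes $V_T$, their labels $l_v=M(v,G)$, a budget $k\ge1$, and a local budget $b\in\{1,2,\dots,\infty\}$. We identify $W\subseteq E$ with the graph $(V,W)$.

A set $D$ of node pairs is *admissible* for $W$ if $D\cap W=\emptyset$, $|D|\le k$, and each node lies in at most $b$ pairs of $D$. The set $W$ is a *$k$-RCW* if, for all $v\in V_T$ and all admissible $D$,
$$M(v,W)=l_v,\qquad M(v,G\oplus D)=l_v,\qquad M(v,(G\setminus W)\oplus D)\ne l_v .$$
We call these the *factual*, *robust* and *counterfactual* conditions. A witness is *nontrivial* if $\emptyset\ne W\ne E$.

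Let $g_v(H)$ be the logit of $l_v$ at $v$ minus the largest other logit. It is an $L_0$-Lipschitz function of $z_v^H$, for a constant $L_0$. The *margin* of $W$ is
$$\gamma(W)=\min_{v\in V_T,\ D\text{ admissible}}\ \min\{g_v(W),\ g_v(G\oplus D),\ -g_v((G\setminus W)\oplus D)\}.\tag{1}$$
Thus $W$ is a $k$-RCW if $\gamma(W)>0$, and it is not one if $\gamma(W)<0$. Throughout, $s\ge1$, $\varepsilon\in(0,1]$ and $\lambda=(k+s)/\varepsilon$.

## III. Verification of Witnesses

**Theorem 1.** *Fix an averaging GNN, and let $W$ have at most $s$ edges at each node. In deterministic time $\lambda^{O(k)}|V_T||G|$ one can compute a number $\tilde\gamma$ and a term of (1), with its $v$ and $D$, such that both $\gamma(W)$ and that term are within $\varepsilon$ of $\tilde\gamma$.*

Halving $\varepsilon$ until $|\tilde\gamma|>\varepsilon$ therefore decides exactly every instance with $\gamma(W)\neq0$.

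The idea is to guess the states at the endpoints of a disturbance and check the guesses locally. Disturbances with the same guesses are interchangeable, so it suffices to find one for each pattern of guesses.

### A. Local Tests

Fix $v\in V_T$ and $H\in\{G,G\setminus W\}$. Let $\tau=\lceil C_0k^2/\varepsilon\rceil$ for a large constant $C_0$. A node is *light* if $d_u\le\tau$ in $H$, and a *hub* otherwise.

By $O(\log\tau)$ iterations of $T_H$, compute $\tilde z\in\mathbb B^V$ within $1/\tau$ of $z^H$ at every node. Fix a *grid* of $\tau^{O(1)}$ points of $\mathbb B$ such that every point of $\mathbb B$ can be rounded to it with error at most $1/\tau$.

**Lemma 2.** *For each light $x$ one can compute, in time $O(\tau^2)$, a set $I(x)\ni x$ of total degree $O(\tau^2)$ such that $R(w,x)>1/\tau$ for $w\in I(x)$ and $R(w,x)=O(1/\tau)$ for all other $w$.*

**Proof.** This is reverse push [5]. Maintain nonnegative vectors $\pi,r$ with $R\mathbf 1_x=\pi+Rr$, starting from $\pi=0$ and $r=\mathbf 1_x$. While some $r_w>1/\tau$, add $r_w\mathbf 1_w$ to $\pi$ and subtract $r_w(I-\alpha P)\mathbf 1_w$ from $r$.

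A step costs $O(d_w)$. It lowers $\sum_ud_ur_u$, which is initially at most $\tau$, by at least $(1-\alpha)d_w/\tau$. At termination $Rr\le1/((1-\alpha)\tau)$. Take $I(x)$ to be the support of $\pi$. ∎

Two light nodes are *near* if they form an edge of $H$ or of $W$, or if one lies in the set $I(\cdot)$ of the other. By the row sums of $R$, a node lies in $O(\tau)$ sets $I(x)$. So each light node is near $O(\tau^2+s)$ others. The *clusters* of a set of light nodes are its connected components under this relation.

**Pinned states.** Given values $a_u\in\mathbb B$ on a set $S$, let $z[S,a]$ be the unique vector that equals $a$ on $S$ and satisfies $z_u=T_H(z)_u$ elsewhere. For $Q\subseteq S$, Lemma 1(a) with $f=2\cdot\mathbf 1_{S\setminus Q}$ gives
$$\|z[S,a]_w-z[Q,a]_w\|\le2\sum_{x\in S\setminus Q}R(w,x).\tag{2}$$

Let $Q$ consist of at most $2k+1$ light nodes. By (2) applied to $\emptyset\subseteq Q$, the vector $z[Q,a]$ is within $O(k/\tau)$ of $\tilde z$ outside $\bigcup_{x\in Q}I(x)$. Hold those outside nodes at $\tilde z$, hold $Q$ at $a$, and iterate $T_H$ on the remaining nodes $O(\log\tau)$ times. In time $\lambda^{O(1)}$ this gives a vector $y[Q,a]$ within $O(k/\tau)$ of $z[Q,a]$ everywhere.

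**The test.** Suppose that $v$ is light and $|D|\le k$. Let $S$ be a set of at most $2k+1$ light nodes that contains $v$ and all light endpoints of $D$. Each $u\in S$ receives a grid point $a_u$, its *guess*. For a hub $w$, let $a_w$ be the rounding of $\tilde z_w$.

Primes refer to $H'=H\oplus D$, and $z'=z^{H'}$. For $u$ in a cluster $Q$ of $S$, put
$$t_u=\frac1{d'_u}\Big(\sum_{w\in N'[u]\cap N[u]}y[Q,a]_w+\sum_{w\in N'[u]\setminus N[u]}a_w\Big).$$
Node $u$ *passes* if $\|a_u-\varphi(X_u,d'_u,t_u)\|\le C_1k^2/\tau$.

**Lemma 3.** *For a suitable constant $C_1$, independent of $C_0$:*

*(i) If the guesses are the roundings of $z'$, then all nodes of $S$ pass.*

*(ii) If all nodes of $S$ pass, then $\|a_v-z'_v\|=O(k^2/\tau)$.*

**Proof.** Let $z=z[S,a]$ and $\delta=\max_w\|z_w-z'_w\|$. Let $u$ lie in the cluster $Q$. No $x\in S\setminus Q$ is near $u$, so $R(u,x)=O(1/\tau)$ for these $x$. By (2) and $\alpha PR\le R$,
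$$\sum_{w\in N[u]}\|z_w-y[Q,a]_w\|=O(d_uk/\tau).$$
Also $d_u\le(k+1)d'_u$. A newly inserted light neighbor $w$ has $a_w=z_w$. A newly inserted hub has $\|a_w-z'_w\|=O(k/\tau)$ by Lemma 1(c). Hence $\|t_u-(P'z')_u\|\le\delta+O(k^2/\tau)$, and so
$$\|\varphi(X_u,d'_u,t_u)-z'_u\|\le\alpha\delta+O(k^2/\tau)\qquad(u\in S).\tag{3}$$
A node outside $S$ is a hub or is untouched by $D$. So Lemma 1(b) gives
$$\|z_w-z'_w\|\le\alpha\delta+4k/\tau\qquad(w\notin S).\tag{4}$$

In case (i), the error on $S$ is at most $1/\tau$. Then (4) gives $\delta=O(k/\tau)$, and (3) shows that every node passes. In case (ii), the tests together with (3) and (4) give $\delta\le\alpha\delta+O(k^2/\tau)$. ∎

### B. Searching over Patterns

**Normal form.** For each grid point, place in a *pool* $\tau+s+2k$ hubs $w$ whose value $a_w$ is that point, or all such hubs if there are fewer.

Take an admissible $D$ with guesses that pass. Discard its pairs between two hubs. Suppose that $D$ inserts $uw$, where $u$ is light and $w$ is a hub outside the pool. Then some pool hub $w'$ has $a_{w'}=a_w$, is untouched by $D$, and is joined to $u$ in neither $H$ nor $W$. Replace $uw$ by $uw'$, and repeat. These changes preserve admissibility and every test. So we may assume that all insertions at hubs end in the pool.

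**Patterns.** A *pattern* consists of:

- at most $2k+1$ indices, the first of which stands for $v$, and a guess for each;
- a partition of the indices into parts;
- a set of *cross pairs*, each joining indices in different parts;
- a number of *own pairs* for each part, with at most $k$ pairs in total, cross pairs included.

There are $\lambda^{O(k)}$ patterns.

A *realization* of a part assigns to its indices distinct light nodes that are connected under nearness. It also chooses the prescribed number of own pairs outside $W$. An own pair joins two of these nodes, or joins one of them to an adjacent hub or a pool hub. Each pair at a hub $w$ takes a distinct *slot* $(w,i)$ with $1\le i\le\min(b,k)$.

We require that each assigned node respects the local budget and passes its test, with cross pairs counted as insertions. This can be checked from the pattern and the realization alone. After its first node, each choice in a realization has $\lambda^{O(1)}$ options. So all realizations can be listed in time $\lambda^{O(k)}|V|$.

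The *tokens* of a realization $o$ are its assigned nodes and its slots. Let $F(o)$ consist of these tokens and all nodes near its assigned nodes. Two realizations are *compatible* if $F$ of one contains no token of the other. This relation is symmetric.

Pairwise compatible realizations, one per part, form a *solution*. In a solution, the parts are exactly the clusters, the cross pairs are insertions outside $W$, and the slots enforce the local budget at hubs. So a solution is an admissible disturbance with guesses that pass. Conversely, every such disturbance in normal form is a solution of its pattern.

**Lemma 4.** *A solution of a given pattern, if there is one, can be found in time $\lambda^{O(k)}|V|$.*

**Proof.** Extend $F$ to partial solutions by taking unions, so that $|F|=\lambda^{O(1)}$. We prune a list of partial solutions as in [6]. Build a tree of token sets with root $\emptyset$. At a set $Y$, keep one member $o$ of the list with $F(o)\cap Y=\emptyset$, if there is one. In that case, if $|Y|<3k+1$, create the children $Y\cup\{x\}$ for $x\in F(o)$. At most $\lambda^{O(k)}$ members are kept.

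Suppose that $|Y^*|\le3k+1$ and that $F$ of some member avoids $Y^*$. Then the same holds for some kept member. Indeed, at any $Y\subseteq Y^*$ a member $o$ is kept. If $F(o)$ meets $Y^*$, we can descend to a larger subset of $Y^*$.

Now process the parts in order. Extend each kept partial solution by every compatible realization of the next part, and prune. The unprocessed parts of a solution have at most $3k+1$ tokens. By induction, some kept partial solution remains compatible with them. ∎

**Proof of Theorem 1.** If $v$ is a hub, record only $D=\emptyset$, with estimate $\tilde z_v$. Otherwise record one solution of each solvable pattern, with estimate $a_v$. Lemma 1(c) in the first case, and Lemma 3 in the second, show two things:

- each estimate is within $O(k^2/\tau)$ of the state of $v$ under its recorded disturbance;
- the state of $v$ under any admissible disturbance is within $O(k^2/\tau)$ of some estimate.

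Do this for all $v\in V_T$ and both choices of $H$, and estimate $g_v(W)$ by iterating $T_W$. Return the smallest estimated term of (1). For large $C_0$, all errors are at most $\varepsilon$. ∎

## IV. RCW Generation Problem

In this section the GNN is the APPNP with scalar features, $\Theta=1$, logits $(z_v,0)$, and any fixed rational $\alpha\in(0,1)$. There is one test node $v$, and $G$ is connected. Both theorems hold for each $b\in\{1,2,\dots,\infty\}$.

**Theorem 2.** *Deciding whether a nontrivial $k$-RCW exists is $\Sigma_2^p$-complete. Deciding whether a given $W$ is a $k$-RCW is co-NP-complete.*

**Theorem 3.** *Under ETH, no algorithm with running time $F(k)(|G|/\varepsilon)^{o(k)}$, for a computable $F$, distinguishes instances that have a one-edge witness of margin at least $\varepsilon$ from instances that have no one-edge $k$-RCW.*

Membership in Theorem 2 follows from the quantifiers in the definition, since inference is a rational linear system. For hardness we use two published results.

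- *Clique Interdiction* is $\Sigma_2^p$-complete [10]. Given a graph $\Gamma_0$ on $n_0$ nodes and integers $\ell,j\le n_0$, it asks whether some set of at most $j$ nodes meets every $\ell$-clique.
- Under ETH, $\ell$-Clique has no algorithm with time $F(\ell)n_0^{o(\ell)}$ for a computable $F$ [11].

We may assume $\ell\ge3$: adding $j+1$ independent nodes joined to all old nodes, and raising $\ell$ by one, preserves the answer. The notation below is local to this section.

### A. A Score for the Label

Write $X_u=f_u-1$. We set $f_v=(1-\alpha\theta)/(1-\alpha)$, with $\theta$ chosen below. One further node $\sigma$ gets $f_\sigma=\alpha\Lambda/(1-\alpha)$, where $\Lambda$ is used for calibration. All other $f_u$ lie in $\{0,\rho\}$, where $\rho=4/\alpha$. At the end we scale $X$ into $[-1,1]$, which changes no label.

In a graph $H$, let $q$ solve $q_v=1$ and $q_u=(1-\alpha)f_u+\alpha(Pq)_u$ for $u\ne v$, *with $f_\sigma$ replaced by $0$*. Let $h$ solve the same system with $f=0$. Then $0\le q\le\rho$ and $0\le h\le1$. Define
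$$\Phi_0(H)=\sum_{w\in N[v]}(q_w-\theta),\qquad\omega(H)=d_\sigma h_\sigma=\alpha\sum_{w\in N[\sigma]}h_w,\qquad\Phi=\Phi_0+\Lambda\omega .$$
We claim that
$$z^H_v=\alpha R(v,v)\,\Phi(H)/d_v,\tag{5}$$
so the sign of $\Phi$ determines the label.

To see this, let $J$ be the symmetric matrix $\mathrm{diag}(d_u)(I-\alpha P)$ with row and column $v$ deleted. Let $\chi$ be the indicator vector of the neighbors of $v$. Then $h=\alpha J^{-1}\chi$ off $v$. Restoring $f_\sigma$ adds $\alpha\Lambda d_\sigma J^{-1}\mathbf 1_\sigma$ to $q$, and so adds $\Lambda\omega$ to $\Phi_0$. The resulting vector satisfies the equations of $z^H+1$ everywhere except at $v$, where the residual is $\alpha\Phi/d_v$. Applying $R$ gives (5).

We use two elementary estimates.

**(E1)** Suppose that the values $f_u$ used for $q$ equal a constant $f_0$ on a set avoiding $v$. Suppose also that each node of the set has at most a fraction $\delta$ of its closed neighborhood outside the set. Then $|q-f_0|=O(\delta)$ and $h=O(\delta)$ on the set. This follows by considering a node of largest deviation.

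**(E2)** By the triangle inequality, $\|Je\|_1\ge(1-\alpha)\sum_ud_u|e_u|$. Hence $\sum_ud_uh_u=O(d_v)$. Also, $O(k)$ flips change $q$ by a vector $e$ with $\sum_ud_u|e_u|=O(k)$, since each flip contributes $O(1)$ to $\|Je\|_1$.

### B. The Core Graph

Let $t$ be the larger of $n_0+1$ and a sufficiently large constant. All $o(\cdot)$ terms refer to $t\to\infty$. We will have $k\le\ell+1\le t$. Put
$$m=t^6,\qquad r=t^8,\qquad d=t^{30}.$$

Following [7], take $r$ copies of $\Gamma_0$. For each node $x$ of $\Gamma_0$, add $r-\deg x$ nodes adjacent to all copies of $x$. The result is an $r$-regular graph $\Gamma$ on $[n]$, with $t^8\le n\le2t^9$. Its $\ell$-cliques are exactly those of the copies.

Let $\eta=\alpha/(m-\alpha)$ and $\kappa=\alpha/(m-1-\alpha)-\eta=\Theta(m^{-2})$. Define $\theta$ by
$$1-\theta+n(\eta-\theta)=-\kappa r(j+\tfrac12).\tag{6}$$
Then $c:=\theta-\eta=(1+o(1))/n$. It follows that $\theta=(\alpha+o(1))/m$ and $k^2/m^2=o(c)$.

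The *core* has the following nodes and edges.

- $U=\{u_1,\dots,u_n\}$ carries a copy of $\Gamma$.
- $Z$ is a clique of $d$ nodes, completely joined to $U$.
- $Y$ consists of layers $Y_1,\dots,Y_d$ of $d^2$ nodes each, with consecutive layers completely joined. A set of $d$ nodes of $Y_1$ is completely joined to $U$. We fix $y^*\in Y_d$.
- $A=\{a_1,\dots,a_n\}$, where $a_i$ is adjacent to $v$, to $u_i$, and to a common set of $m-3$ nodes of $Y_1$. Thus $d_{a_i}=m$.
- The node $v$ is also joined to a set $B$. Either $B=Z$, or $B$ consists of $nm$ nodes of $Y_d$ including $y^*$.

Apart from $v$ and $\sigma$, set $f=\rho$ on $Z$ and $f=0$ elsewhere. Let $K$ be the core, possibly with one extra node $x^*$ adjacent to $v$ and $y^*$. The node $\sigma$ will be $x^*$ or $y^*$.

In any graph within $O(k)$ flips of $K$, (E1) and the equations at $U$ and $A$ give
$$\begin{aligned}&q=\rho+O(n/d)\text{ on }Z,\qquad q=2+O(n/d)\text{ on }U,\qquad h=O(n/d)\text{ on }U\cup Z,\\&q,h=O(n/d^2)\text{ on }Y,\qquad q,h=O(k/m)\text{ on }A.\end{aligned}\tag{7}$$

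For an $\ell$-set $S\subseteq[n]$, let $D_S=\{a_iu_i:i\in S\}$. Let $\mu(S)$ be the number of pairs in $S$ that are nonadjacent in $\Gamma$. The next lemma says that the strongest attacks are the matchings $D_S$, and that among these the cliques are strongest.

**Lemma 5.** *There are rationals $\Psi$ and $\beta=\Theta(1/(md^2))$, with $\beta>0$ and both computable in polynomial time, such that:*

*(i) $\Phi_0(K\oplus D_S)=\Psi+\beta(2\mu(S)-1+o(1))$ for every $\ell$-set $S$.*

*(ii) $\Phi_0(K\oplus D)\ge\Psi+c/2$ for every other set $D$ of at most $\ell$ pairs that does not touch $x^*$ and deletes no edge between $v$ and $Z$.*

**Proof.** (i) In $K\oplus D_S$, replace the edges of $\Gamma$ by $r$ extra loops at each $u_i$, each counted once, so that degrees are unchanged. Mark the quantities of this multigraph by $^\circ$. The estimates (7) still hold.

By symmetry, $\Phi_0^\circ$ does not depend on $S$. Moreover, $q^\circ$ takes one value on $\{u_i:i\in S\}$ and one value on the rest of $U$. Let $\Delta q$ be the first value minus the second, and define $\Delta h$ likewise. Neither depends on $S$.

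Put $\xi=2d+(1-\alpha)(r+1)$. Subtracting the equations at the two kinds of nodes of $U$ gives, for $i\notin S$,
$$\xi\,\Delta q=q^\circ_{u_i}-\alpha q^\circ_{a_i}=2+o(1),\qquad\xi\,\Delta h=h^\circ_{u_i}-\alpha h^\circ_{a_i}=-(\alpha^2+o(1))/m .$$
So $\beta:=-\Delta q\,\Delta h$ is positive and has the stated order.

Let $\mathcal L$ be the Laplacian of $\Gamma$ on $U$. Then $J=J^\circ+\alpha\mathcal L$, and the systems for $q$ and $q^\circ$ have the same right-hand side. Applying the resolvent identity twice gives
$$\Phi_0=\Phi_0^\circ-h^{\circ\top}\mathcal Lq^\circ+\alpha(\mathcal Lh^\circ)^\top J^{-1}(\mathcal Lq^\circ).$$
Here $-h^{\circ\top}\mathcal Lq^\circ$ is $\beta$ times the size of the cut of $S$ in $\Gamma$, and that size is $\ell r-\ell(\ell-1)+2\mu(S)$.

Next, $\|\mathcal Lh^\circ\|_1\le2\ell r|\Delta h|$ and $\|\mathcal Lq^\circ\|_1\le2\ell r|\Delta q|$. By (E2), the entries of $J^{-1}$ on $U\times U$ are $O(1/d)$. So the last term is $O(\beta\ell^2r^2/d)=o(\beta)$. Set $\Psi=\Phi_0^\circ+\beta(\ell r-\ell(\ell-1)+1)$. Gaussian elimination computes $\Psi$ and $\beta$.

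(ii) We bound the *loss* $\Phi_0(K)-\Phi_0(K\oplus D)$. By (E2), the surviving terms of $B$, of $x^*$ and of the untouched $a_i$ change by $O(nk/d)=o(c)$ in total.

Give weight $1$ to $v$, weight $2$ to nodes of $U$, weight $\rho$ to nodes of $Z$, and weight $0$ to the rest. Suppose that $a_i$ lies in $k_i$ pairs of $D$, and let $\nu_i$ be the total weight of its neighbors after the flips. Its equation and (7) give
$$q_{a_i}=\alpha\nu_i/m+O(k(k_i+1)/m^2).$$
Over the touched $a_i$, these errors sum to $O(k^2/m^2)=o(c)$. In $K$ we have $\nu_i=3$. So, up to a total error of $o(c)$:

- If $va_i$ is deleted, the term of $a_i$ disappears, for a loss of $2\alpha/m-c$.
- Otherwise the term of $a_i$ loses at most $2\alpha/m$ if $a_iu_i$ is deleted, and loses nothing if it is not.
- Inserting an edge at $v$ loses at most $\theta\le2\alpha/m-c$.
- Deleting an edge between $v$ and $Y$ removes a negative term.

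Thus $D_S$ loses $2\alpha\ell/m+o(c)$, while every other permitted $D$ loses at most $2\alpha\ell/m-c+o(c)$. By (i), $\Phi_0(K\oplus D_S)=\Psi+o(c)$, and (ii) follows. ∎

**Calibration.** Fix an $\ell$-set $S_0$ and put $\Lambda=-\Psi/\omega(K\oplus D_{S_0})$. In both reductions below, $|\Lambda|=O(d)$.

The vectors $h$ for $D_S$ and $D_{S_0}$ differ by some $e$ with $|e|\le1$, $e_v=0$, and $e=\alpha Pe$ on $Y\cup\{\sigma\}$. So the maximum of $|e|$ over $Y_i\cup\dots\cup Y_d\cup\{\sigma\}$ shrinks by a factor $\alpha$ each time $i$ increases. Hence $\omega(K\oplus D_S)$ varies with $S$ by $O(d^2\alpha^d)$, and
$$\Phi(K\oplus D_S)=\beta(2\mu(S)-1+o(1)).\tag{8}$$
This is negative exactly when $S$ is a clique.

### C. Proof of Theorem 2

Take $B=Z$, include $x^*$, and let $\sigma=x^*$. Let $G$ be $K$ without the edge $vx^*$, and let $k=\ell+1$.

By (7), $\Phi_0=(\rho+o(1))d$ in every graph within $k$ flips of $G$. The equation at $x^*$ gives
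$$\omega=\frac{\alpha d_\sigma}{d_\sigma-\alpha}\sum_{w\in N[\sigma]\setminus\{\sigma\}}h_w.$$
Let $\omega^*=3\alpha/(3-\alpha)$. If the neighbors of $x^*$ are exactly $v$ and $y^*$, then $\omega=\omega^*+O(n/d^2)$. Hence $\Lambda=-(\rho+o(1))d/\omega^*$.

If instead $x^*$ is not adjacent to $v$, or has at least three neighbors, then $\omega\le4\alpha/(4-\alpha)+o(1)$. This is below $\omega^*$ by a constant, so in that case
$$\Phi=\Omega(d)>0.\tag{9}$$
In particular $\Phi(G)>0$, so the label to be explained is the positive one.

**From a witness to an interdiction set.** Let $W$ be any $k$-RCW, and let $T=\{i:a_iu_i\in W\}$. If an $\ell$-clique $S$ avoided $T$, then the matching $D_S\cup\{vx^*\}$ would be admissible for every $b$. By (8) it would violate the robust condition. So $T$ meets all $\ell$-cliques of $\Gamma$.

Now consider $G\setminus W$. A neighbor of $v$ in $Z$ has $q\ge(1-\alpha)\rho>\theta$. A neighbor $a_i$ has $q_{a_i}\ge\alpha/(d_{a_i}-\alpha)$. This is at least $\eta$, and at least $\eta+\kappa$ if $i\in T$. An $a_i$ not adjacent to $v$ contributes $0\ge\eta+\kappa-\theta$, because $\kappa<c$. Finally, $\omega=O(\alpha^d)$ by the decay along the layers of $Y$.

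The counterfactual condition for $D=\emptyset$, together with (6), now gives
$$0\ge\Phi(G\setminus W)\ge\kappa\big(|T|-r(j+\tfrac12)\big)-O(d\alpha^d).$$
So $|T|<r(j+1)$. Some copy of $\Gamma_0$ therefore contains at most $j$ elements of $T$, and they meet all its $\ell$-cliques.

**From an interdiction set to a witness.** Take an interdiction set in every copy, to obtain $T$ with $|T|\le rj$. Let $W_T$ consist of all edges from $Z$ to $U\cup\{v\}$, the edge $x^*y^*$, and the edges $a_iu_i$ with $i\in T$. This set is nontrivial. Let $D$ be admissible for it.

*Factual.* In $W_T$, all neighbors of $v$ lie in $Z$, and $\omega=0$. So $\Phi>0$.

*Robust.* By (9), we may assume that $D$ contains $vx^*$ and no other pair at $x^*$. Then $G\oplus D=K\oplus D'$ with $|D'|\le\ell$. If $D'=D_S$, then $S$ avoids $T$ and is not a clique, so $\Phi>0$ by (8). Otherwise Lemma 5(ii) gives $\Phi\ge c/2-O(n/d)>0$.

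*Counterfactual.* Consider $(G\setminus W_T)\oplus D$. If $vx^*\in D$, then $\omega\ge\alpha$ and $\Phi_0=O(n)$, so $\Phi<0$.

Otherwise, note that $D$ cannot join $Z$ to $U\cup\{v\}$. By (E1), $q=O(n/d)<\theta$ on $U\cup Y$, so new neighbors of $v$ contribute negative terms. An untouched $a_i$ has $q_{a_i}=\eta+O(n/d)$ if $i\notin T$, and $q_{a_i}=\eta+\kappa+O(n/d)$ if $i\in T$. An $a_i$ in $k_i\ge1$ pairs of $D$ has a term of absolute value $O(k_i/m)$. Since $\Lambda<0$, (6) gives
$$\Phi\le\Phi_0\le-\kappa r/2+O(k/m+n^2/d)=-\Theta(t^{-4})+O(t^{-5})<0 .$$

This proves $\Sigma_2^p$-hardness. For $j=0$, the set $W_\emptyset$ is a $k$-RCW exactly when $\Gamma_0$ has no $\ell$-clique. This proves co-NP-hardness. ∎

### D. Proof of Theorem 3

Take $j=0$ and $B\subseteq Y_d$, and omit $x^*$. Let $\sigma=y^*$, $G=K$ and $k=\ell$.

By (7) and (E2), $\Phi_0=-(\alpha+o(1))n$ and $\sum_{w\in Y}h_w=O(nm/d^2)$ in every graph within $k+1$ flips of $G$. So $\omega(G\oplus D_{S_0})=\alpha+O(nm/d^2)$ and $\Lambda=(1+o(1))n$.

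If $vy^*\notin D$, then $\omega(G\oplus D)\ge\alpha$. If moreover $|D|\le k$ and $D$ is not of the form $D_S$, then Lemma 5(ii) gives
$$\Phi(G\oplus D)\ge c/2-O(n^2m/d^2)\ge\beta/2.\tag{10}$$
In particular $\Phi(G)>0$.

If $\Gamma_0$ has an $\ell$-clique, then $\Gamma$ has $r$ disjoint ones. By (8), no set of fewer than $r$ edges satisfies the robust condition.

Suppose that $\Gamma_0$ has no $\ell$-clique, and take $W=\{vy^*\}$.

- By (8) and (10), $\Phi(G\oplus D)\ge\beta/2$ for every admissible $D$.
- We have $\Phi(W)\ge\alpha\Lambda-2\theta=\Omega(n)$.
- In $(G\setminus W)\oplus D$, the node $y^*$ is not adjacent to $v$ and has at most $k$ neighbors outside $Y$. So $\omega=o(1)$ by (7), and $\Phi=-\Omega(n)$.

By (5) and $R(v,v)\ge1$, scaling the features into $[-1,1]$ leaves $\gamma(W)\ge\varepsilon:=t^{-C}$ for a constant $C$. Since $|G|=t^{O(1)}$ and $k=\ell$, the supposed algorithm would contradict [11]. ∎

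## V. Generating Robust Witnesses

We now prove the main result.

**Theorem 4.** *Fix an averaging GNN. Given $G,V_T,k,b,s$ and $\varepsilon$, a deterministic algorithm running in time*
$$d_m^{\,s}\,\big((k+s)/\varepsilon\big)^{O(k+s)}\,|V_T|\,|G|$$
*either returns a $k$-RCW with at most $s$ edges, or correctly reports that no set of at most $s$ edges has margin at least $\varepsilon$. A returned witness is no larger than any witness of margin at least $\varepsilon$.*

The key step turns a failed verification into a short list of edges, one of which must be added.

**Lemma 6.** *Let $|W|\le s$, and suppose we are given a term of (1) for $W$ whose value is below $3\varepsilon/4$. In time $O(|G|\log\lambda)+\lambda^{O(1)}$ one can list $O(sd_m+k+s/\varepsilon)$ edges of $E\setminus W$ such that every $W^*\supseteq W$ with $|W^*|\le s$ and $\gamma(W^*)\ge\varepsilon$ contains a listed edge.*

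**Proof.** There are three kinds of terms.

*The term is $g_v(W)$.* The state of $v$ depends only on its connected component, and $g_v(W^*)\ge\varepsilon$. So an edge of $W^*\setminus W$ touches the component of $v$ in $W$. List the at most $(s+1)d_m$ edges of $E\setminus W$ that touch it.

*The term is $g_v(G\oplus D)$.* Then $D$ is not admissible for $W^*$, so it meets $W^*$. List $D\cap E$.

*The term is $-g_v(H)$, where $H=(G\setminus W)\oplus D$.* List $D\cap E$ again. It remains to cover the case $D\cap W^*=\emptyset$. In that case $H^*=(G\setminus W^*)\oplus D$ arises from $H$ by deleting $W^*\setminus W$, and $g_v(H)-g_v(H^*)>\varepsilon/4$.

Put $\zeta=\varepsilon/(64L_0s)$, and take $R$ and the degrees in $H$. By Lemma 1(c), some endpoint $w$ of an edge of $W^*\setminus W$ has $R(v,w)\ge2\zeta d_w$.

Summing the first $O(\log\lambda)$ terms of $\sum_i\alpha^iP^i$ in row $v$ gives values $\tilde R(v,w)$ between $R(v,w)-\zeta$ and $R(v,w)$. The nodes with $\tilde R(v,w)\ge\zeta d_w$ include that endpoint, and their total degree is at most $1/((1-\alpha)\zeta)$. List their edges in $H$ that belong to $E$. ∎

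**Algorithm.** For $s'=1,\dots,s$ in turn, run the following search from $W=\emptyset$. If no run returns a witness, report that no set of at most $s$ edges has margin $\varepsilon$.

1. *Verify.* Apply Theorem 1 to $W$ with accuracy $\varepsilon/4$. If $\tilde\gamma\ge\varepsilon/2$, return $W$ and halt.
2. *Expand.* Otherwise the returned term is below $3\varepsilon/4$. If $|W|<s'$, apply Lemma 6 and recurse on $W\cup\{e\}$ for each listed edge $e$.

**Analysis.** A returned set has $\gamma(W)\ge\varepsilon/4>0$, so it is a $k$-RCW. It is nonempty, since the empty set cannot satisfy both the robust and the counterfactual condition. It is therefore nontrivial whenever $s<|E|$.

Suppose that $\gamma(W^*)\ge\varepsilon$ and $|W^*|\le s'$. By Lemma 6, every rejected $W\subsetneq W^*$ has a child contained in $W^*$. The set $W^*$ itself would be accepted. So the run with bound $s'$ returns a witness. This proves that the negative report is correct, and it gives the size guarantee.

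Each search tree has depth at most $s$ and branching at most $d_m\lambda^{O(1)}$. Each of its nodes costs $\lambda^{O(k)}|V_T||G|$. This proves Theorem 4. ∎

For $s=1$ and one test node, the bound is $d_m((k+1)/\varepsilon)^{O(k)}|G|$, and the algorithm solves the problem of Theorem 3. So under ETH the exponent $O(k)$ cannot be lowered to $o(k)$, and the dependence on $\varepsilon$ cannot be dropped.

## VI. Conclusion

For GCNs and APPNPs on undirected graphs, small witnesses with a margin can be generated in time whose exponent in the graph size does not depend on $k$. With no bound on size or margin, generation is $\Sigma_2^p$-complete, even for a linear model with local budget one.

These are asymptotic results, and the constants in the exponents grow with the state dimension of the GNN. The factor $d_m^{\,s}$ comes only from the factual condition, and we have not shown that it is necessary.

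## References

[1] D. Qiu, M. Wang, A. Khan, Y. Wu. Generating robust counterfactual witnesses for graph neural networks. ICDE 2024. arXiv:2404.19519.

[2] C. Sandrock, T. Gärtner, S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457, 2026.

[3] A. Bojchevski, S. Günnemann. Certifiable robustness to graph perturbations. NeurIPS 2019.

[4] C.-H. Lu, T. Tan, M. Benedikt. Robustness verification of graph neural networks via lightweight satisfiability testing. arXiv:2510.18591, 2025.

[5] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, S.-H. Teng. Local computation of PageRank contributions. WAW 2007.

[6] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics* 25, 1985.

[7] L. Mathieson, S. Szeider. Editing graphs to satisfy degree constraints: a parameterized approach. *J. Comput. Syst. Sci.* 78, 2012.

[8] M. Olsen. Maximizing PageRank with new backlinks. CIAC 2010.

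[9] K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi, D. Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929, 2026.

[10] V. Rutenburg. Propositional truth maintenance systems: classification and complexity analysis. *Ann. Math. Artif. Intell.* 10, 1994.

[11] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.
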